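\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs,hyperref}
\usepackage[ruled]{algorithm2e}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\newcommand{\R}{\mathbb R}
\newcommand{\cM}{\mathcal M}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cW}{\mathcal W}
\newcommand{\bT}{\mathbf T}
\newcommand{\bH}{\mathbf H}
\newcommand{\bR}{\mathbf R}
\newcommand{\one}{\mathbf 1}

\title{\textbf{Quasi-optimality constants for row-sparse and low-rank matrix approximation}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Keeping the $s$ largest rows of a matrix and truncating the result to rank $k$ gives the best row $s$-sparse rank-$k$ approximation up to a factor $\sqrt2$. We ask which factors can be reached in polynomial time, also when the output may have rank $k'\ge k$ and $s'\ge s$ nonzero rows. A method with the factor $(2/(1+\sqrt{1-\theta}))^{1/2}$ is presented, where $\theta=ks/(k's')$. Under the Small-Set Expansion Hypothesis, this factor is optimal for $\theta=1$, and its excess over one is optimal up to $O(\log^2(2/\theta))$ for every $\theta$. Under the same hypothesis, the optimal factor for symmetric bisparse low-rank matrices is $\sqrt3$.
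\end{abstract}

\section{Introduction}

Bilinear inverse problems with a sparse factor, such as blind deconvolution with a sparse channel, can be lifted to linear problems for a matrix that has both low rank and few nonzero rows. Iterative hard thresholding (IHT) for such problems calls for a projection onto these matrices in every step. Each of the two constraints alone is easy to project on. The joint projection, however, is a sparse principal component analysis (PCA) problem and is NP-hard~\cite{MI}. Practical methods therefore use approximate projections, and one would like to know how good these can be.

Let $\|X\|_0$ be the number of nonzero rows of $X\in\R^{M\times N}$, and put
\[
\cM_{k,s}=\{X\in\R^{M\times N}\colon \rank(X)\le k,\ \|X\|_0\le s\},\qquad
d_{k,s}(X)=\min_{Y\in\cM_{k,s}}\|X-Y\|_F.
\]
We write $\bH_s$ for the map that keeps $s$ rows of largest norm, and $\bT_k$ for a best rank-$k$ approximation. Sharpening an argument of Foucart, Gribonval, Jacques and Rauhut~\cite{FGJR}, Eisenmann, Krahmer, Pfeffer and Uschmajew~\cite[Prop.~2.2]{EKPU} showed that both $\bT_k\circ\bH_s$ and $\bH_s\circ\bT_k$ have error at most $\sqrt2\,d_{k,s}(X)$. Their Riemannian IHT method is built on these maps.

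Both maps treat the two constraints one after the other. In this paper we ask whether a method that treats them together can do better. As is customary for tail approximations in model-based compressive sensing~\cite{HIS,FGJR}, we allow the output to lie in a larger set. Given $k\le k'\le N$ and $s\le s'\le M$, a map $\mathbf P\colon\R^{M\times N}\to\cM_{k',s'}$ is called \emph{quasi-optimal with constant $C$} if
\begin{equation}\label{eq:qo}
\|X-\mathbf P(X)\|_F\le C\,d_{k,s}(X)\quad\text{for all }X\in\R^{M\times N}.
\end{equation}
The enlargement is measured by
\[
\rho=\frac{k'}{k},\qquad \sigma=\frac{s'}{s},\qquad \theta=\frac1{\rho\sigma}.
\]
Our question is: what is the smallest $C$ attainable in polynomial time, and how does it depend on $\rho$ and $\sigma$?

Most of the literature on sparse PCA concerns the captured variance $\|X\|_F^2-d_{k,s}(X)^2$. Convex relaxations for several components are studied in~\cite{DMW,CWP}. Already for $k=1$, the captured variance is hard to approximate within any constant factor under the Small-Set Expansion Hypothesis (SSEH)~\cite{CPR}. This gives no lower bound in~\eqref{eq:qo}. In fact, for fixed $k$ every $C>1$ is attainable, see Remark~\ref{rem:scope}. For general $k$, the best bounds we are aware of are $C^2=1+1/\rho$, which follows from the projection-cost preserving property of the truncated SVD~\cite{FSS,CEMMP}, and its elementary counterpart $C^2=1+1/\sigma$. We know of no earlier result that excludes any constant $C>1$.

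\subsubsection*{Contribution and outline}

In section~\ref{sec:review} we review the successive projections. Even the better of the two has $C^2\ge1+1/(\rho+\sigma)$, so for these maps the two enlargements at best add up.

Our first main result, Theorem~\ref{thm:main} in section~\ref{sec:weighted}, is that they can be made to multiply. We give a polynomial-time method for which $C^2$ equals
\begin{equation}\label{eq:c}
c(\theta)=\frac{2}{1+\sqrt{1-\theta}}.
\end{equation}
For large enlargements this is about $1+1/(4\rho\sigma)$. For $\theta=1-\varepsilon$ it is about $2-2\sqrt\varepsilon$, whereas the bounds above gain at most $\varepsilon$. The method rounds a semidefinite program. If only one of the two parameters is enlarged, two SVDs and a shrinkage step suffice.

The second main result, Theorem~\ref{thm:hard} in section~\ref{sec:lower}, gives lower bounds under SSEH. For $\theta=1$, no constant below $\sqrt2$ is attainable in polynomial time. Hence the simple maps of~\cite{EKPU} are optimal in the worst case. For general $\theta$, the excess $c(\theta)-1$ cannot be reduced by more than a factor $O(\log^2(2/\theta))$. We also show that the optimal constant in the symmetric bisparse setting of~\cite{FGJR} is $\sqrt3$, and that for $\theta=1$ some constant larger than one is NP-hard to attain without any hypothesis.

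The exact optimal constant for $\theta<1$ remains open. All results concern the projection step, and we make no claim about global convergence of IHT.

\section{Review of successive projections}\label{sec:review}

We denote the rows of $X$ by $x_1^\top,\dots,x_M^\top$. For $S\subseteq\{1,\dots,M\}$, let $D_S$ be the diagonal projector onto the coordinates in $S$, and $X_S=D_SX$. The best rank-$k$ approximation of $X$ with row support in $S$ is $\bT_k(X_S)$, and its squared error is $\|X\|_F^2-\|\bT_k(X_S)\|_F^2$, see~\cite[Prop.~2.1]{EKPU}. Thus
\[
e_{k,s}(X):=\max_{|S|=s}\|\bT_k(X_S)\|_F^2=\|X\|_F^2-d_{k,s}(X)^2 .
\]
Let $S_*$ be a maximizer, and let $P_*$ and $W_*$ be the orthogonal projectors onto the column space and the row space of $\bT_k(X_{S_*})$. They have rank at most $k$, and
\begin{equation}\label{eq:opt}
P_*\preceq D_{S_*},\qquad e_{k,s}(X)=\|P_*X\|_F^2=\|X_{S_*}W_*\|_F^2 .
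\end{equation}

\subsection{Enlarged target sets}

The following proposition is the baseline for our results. The argument for its second estimate is that of~\cite{CEMMP}.

\begin{proposition}\label{prop:succ}
For every $X\in\R^{M\times N}$,
\begin{align*}
\|X-(\bT_{k'}\circ\bH_{s'})(X)\|_F^2&\le(1+1/\sigma)\,d_{k,s}(X)^2,\\
\|X-(\bH_{s'}\circ\bT_{k'})(X)\|_F^2&\le(1+1/\rho)\,d_{k,s}(X)^2 .
\end{align*}
For integers $\rho,\sigma\ge1$ and $C^2<1+1/(\rho+\sigma)$, there are $k$, $s$ and $X$ for which both errors exceed $C\,d_{k,s}(X)$.
\end{proposition}

\begin{proof}
If $\lambda_1\ge\lambda_2\ge\dots\ge0$ and $n\le n'$, then comparing averages gives
\[
\lambda_{n'+1}+\dots+\lambda_{n'+n}\le\frac n{n'}(\lambda_{n+1}+\dots+\lambda_{n+n'}).
\]
We apply this to the squared row norms with $(n,n')=(s,s')$, and to the squared singular values with $(n,n')=(k,k')$, padding with zeros. In both cases the sum in parentheses is at most $d^2:=d_{k,s}(X)^2$. If $S'$ indexes the $s'$ largest rows, we obtain
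\begin{align*}
\|\bT_{k'}(X_{S'})\|_F^2&\ge\|X_{S'\cap S_*}W_*\|_F^2\ge e_{k,s}(X)-\|X_{S_*\setminus S'}\|_F^2\ge e_{k,s}(X)-d^2/\sigma,\\
\|\bH_{s'}(\bT_{k'}X)\|_F^2&\ge\|P_*\bT_{k'}X\|_F^2=e_{k,s}(X)-\|P_*(X-\bT_{k'}X)\|_F^2\ge e_{k,s}(X)-d^2/\rho .
\end{align*}
Both outputs are orthogonal to their residuals, so the two estimates follow.

For the last claim let $k=1$, let $s$ be large, and put $\gamma=1+1/s$. Let $X$ be block diagonal with the following blocks: one column with $s$ entries $s^{-1/2}$, the matrix $\gamma s^{-1/2}I_{s'}$, and $\rho$ further blocks, each a column with $s^2$ entries $\gamma/s$. Then $\|X\|_F^2=1+\gamma^2(\rho+\sigma)$, and keeping the first block shows $d^2\le\gamma^2(\rho+\sigma)$. But $\bH_{s'}$ selects the second block and $\bT_{k'}$ selects the last $\rho$ blocks. The two outputs thus have squared norms $\gamma^2\rho/s$ and $\gamma^2\sigma/s$, which tend to zero as $s\to\infty$.
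\end{proof}

\subsection{Fractional selections}

In this example, the first thresholding step discards the right block before the second constraint has been looked at. We will replace this step by a weighting. Define
\begin{align*}
\cZ_s&=\{Z\in\R^{M\times M}\text{ diagonal}\colon 0\preceq Z\preceq I,\ \tr Z\le s\},\\
\cW_k&=\{W\in\R^{N\times N}\text{ symmetric}\colon 0\preceq W\preceq I,\ \tr W\le k\}.
\end{align*}
By Ky Fan's principle, for $B\succeq0$ the maximum of $\tr(BW)$ over $\cW_k$ is the sum of the $k$ largest eigenvalues of $B$. Given $Z\in\cZ_s$, let $V\in\R^{N\times k}$ consist of orthonormal leading eigenvectors of $X^\top ZX$, let $S$ index the $s$ largest rows of $XV$, and set
\[
\bR_{k,s}(X,Z)=\bT_k(X_S)\in\cM_{k,s}.
\]
This rounds fractional selections without loss.

\begin{lemma}\label{lem:round}
For all $Z\in\cZ_s$ and $W\in\cW_k$,
\[
\|X-\bR_{k,s}(X,Z)\|_F^2\le\|X\|_F^2-\tr(X^\top ZXW).
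\]
\end{lemma}

\begin{proof}
By the choice of $S$ and then of $V$,
\[
\|\bT_k(X_S)\|_F^2\ge\|X_SV\|_F^2\ge\sum_i Z_{ii}\|V^\top x_i\|^2=\tr(V^\top X^\top ZXV)\ge\tr(X^\top ZXW).\qedhere
\]
\end{proof}

\section{Weighted thresholding approaches}\label{sec:weighted}

Throughout this section $c=c(\theta)\in(1,2]$ is the number in~\eqref{eq:c}. It satisfies
\begin{equation}\label{eq:quad}
\theta c^2=4(c-1).
\end{equation}

\subsection{Enlarging one parameter}

When $\rho=1$ or $\sigma=1$, suitable weights are explicit. Let $\lambda_1,\dots,\lambda_J\ge0$, and let $n\le n'$ be positive integers with $n/n'=\theta$. We put $w_j=0$ if $\lambda_j=0$, and otherwise
\begin{equation}\label{eq:w}
w_j=\min\bigl(1,\max(0,c-\tau/\lambda_j)\bigr).
\end{equation}
If at most $n'$ of the $\lambda_j$ are positive, we take $\tau=0$. Otherwise, by continuity, we can choose $\tau>0$ such that $\sum_jw_j=n'$.

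\begin{lemma}\label{lem:weights}
For all $p\in[0,1]^J$ with $\sum_jp_j\le n$,
\[
\sum_j\lambda_j(1-w_jp_j)\le c\sum_j\lambda_j(1-p_j).
\]
\end{lemma}

\begin{proof}
The case $\tau=0$ is clear. For $\tau>0$ it suffices to show
\[
\lambda_j(c-w_j)p_j-\lambda_j(c-1)\le\tau(p_j-\theta w_j)
\]
for each $j$, because the right-hand sides have a nonpositive sum. If $w_j=0$, this follows from $c\lambda_j\le\tau$. If $w_j=1$, then $\lambda_j(c-1)\ge\tau$, so the left-hand side is at most $\tau(p_j-1)$. If $0<w_j<1$, then $\lambda_j(c-w_j)=\tau$, and~\eqref{eq:quad} gives $\tau\theta w_j=\lambda_j\theta w_j(c-w_j)\le\lambda_j(c-1)$.
\end{proof}

\begin{proposition}\label{prop:onesided}
In each of the following cases, $\|X-Y\|_F^2\le c(\theta)\,d_{k,s}(X)^2$.
\begin{enumerate}
\item[(i)] Let $s'=s$. Take an SVD $X=\sum_j\sqrt{\lambda_j}\,u_jv_j^\top$ and the weights~\eqref{eq:w} with $(n,n')=(k,k')$. Let $S$ index the $s$ largest rows of $\sum_j\sqrt{w_j\lambda_j}\,u_jv_j^\top$, and put $Y=\bT_{k'}(X_S)$.
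\item[(ii)] Let $k'=k$. Take $\lambda_i=\|x_i\|^2$ and the weights~\eqref{eq:w} with $(n,n')=(s,s')$, and put $Y=\bR_{k,s'}(X,\diag(w))$.
\end{enumerate}
\end{proposition}

\begin{proof}
In (i), let $W=\sum_jw_jv_jv_j^\top\in\cW_{k'}$ and $p_j=\|P_*u_j\|^2$. Then $\sum_jp_j\le k$, and by~\eqref{eq:opt},
\[
\|Y\|_F^2\ge\|X_SW^{1/2}\|_F^2\ge\|X_{S_*}W^{1/2}\|_F^2\ge\|P_*XW^{1/2}\|_F^2=\sum_j\lambda_jw_jp_j .
\]
In (ii), let $p_i=\|W_*x_i\|^2/\|x_i\|^2$ for the nonzero rows in $S_*$, and $p_i=0$ otherwise. Then $\sum_ip_i\le s$, and Lemma~\ref{lem:round} with $W=W_*$ gives $\|Y\|_F^2\ge\sum_i\lambda_iw_ip_i$. In both cases $\|X\|_F^2=\sum_j\lambda_j$ and $d_{k,s}(X)^2=\sum_j\lambda_j(1-p_j)$, so Lemma~\ref{lem:weights} applies.
\end{proof}

\subsection{Enlarging both parameters}

If $\rho,\sigma>1$, the weights of rows and of directions have to be chosen together. We obtain them from one of two semidefinite programs. The first relaxes the column space of the best approximation:
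\begin{equation}\label{eq:left}
\max\ \tr(X^\top PX)\quad\text{s.t.}\quad 0\preceq P\preceq Z,\quad\tr P\le k,\quad Z\in\cZ_s .
\end{equation}
The second relaxes its row space:
\begin{equation}\label{eq:right}
\max\ \sum_{i=1}^Mx_i^\top W_ix_i\quad\text{s.t.}\quad 0\preceq W_i\preceq W,\quad\sum_{i=1}^M\tr W_i\le s,\quad W\in\cW_k .
\end{equation}
The constraint $P\preceq Z$ appears in~\cite{CWP}, and~\eqref{eq:right} is a rank-$k$ version of the relaxation in~\cite{ABG}. What is new here is their rounding and its analysis.

Both optimal values are at least $e_{k,s}(X)$. For~\eqref{eq:left}, take $P=P_*$ and $Z=D_{S_*}$. For~\eqref{eq:right}, take $W=W_*$, let $W_i$ be the orthogonal projector onto the span of $W_*x_i$ for $i\in S_*$, and let $W_i=0$ otherwise. The resulting method is Algorithm~\ref{alg}. For a symmetric matrix $Q$, we write $\min(I,Q)$ for the matrix obtained by replacing each eigenvalue $q$ with $\min(1,q)$.

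\begin{algorithm}[ht]
\SetKwInOut{Input}{Input}
\Input{Matrix $X$, parameters $k$, $s$, $k'=\rho k$, $s'=\sigma s$}
\eIf{$\rho\ge\sigma$}
{Solve~\eqref{eq:left} and set $F=\min(I,\sigma Z)$\;}
{Solve~\eqref{eq:right} and set $F=\diag\bigl(\min(1,\sigma\tr W_i)\bigr)_{i=1}^M$\;}
Return $Y=\bR_{k',s'}(X,F)$.
\caption{Weighted thresholding}\label{alg}
\end{algorithm}

The difficulty in the analysis is the cutoff at one, since the matrices involved do not commute. The next lemma handles the cutoff provided it is applied with the \emph{smaller} of the two enlargement factors. This is why two programs are used.

\begin{lemma}\label{lem:key}
Let $1\le a\le b$ with $ab=1/\theta$. If $yy^\top\preceq Q\preceq I$, then
\[
c\,yy^\top\preceq(c-1)I+b\,\|y\|^2\min(I,aQ).
\]
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:b}
\sqrt{c-1}+\sqrt b\ge\sqrt{2c}.
\end{equation}
Let $t=\sqrt{c-1}\in(0,1]$. From $b\ge a$ and~\eqref{eq:quad} we get $b\ge\theta^{-1/2}=c/(2t)$. Using $c=1+t^2$, we find
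\[
\sqrt b-1\ge\sqrt{\frac c{2t}}-1=\frac{(1-t)^2}{\sqrt{2tc}+2t}\ge\frac{(1-t)^2}{\sqrt{2c}+1+t}=\sqrt{2c}-1-t,
\]
which is~\eqref{eq:b}.

We may assume $Q=\diag(q_j)$ and $z=\|y\|^2>0$. The condition $yy^\top\preceq Q$ implies that $y_j=0$ whenever $q_j=0$, and that $\sum_{q_j>0}y_j^2/q_j\le1$. Hence $\sum_{q_j>0}y_j^2\,\frac{z+q_j}{2zq_j}\le1$, and the Cauchy--Schwarz inequality gives
\[
(v^\top y)^2\le\sum_j\frac{2zq_j}{z+q_j}\,v_j^2\quad\text{for all }v.
\]
It remains to prove that
\[
c\,\frac{2zq}{z+q}\le c-1+bz\min(1,aq)\quad\text{for }0\le q\le1 .
\]
If $aq\le1$, then by~\eqref{eq:quad} the left-hand side is at most
\[
c\sqrt{zq}=2\sqrt{(c-1)abzq}\le c-1+abzq .
\]
If $aq>1$, we bound it by $2c/(1+1/z)$, using $q\le1$. The claim then follows from
\[
(c-1+bz)(1+1/z)\ge(\sqrt{c-1}+\sqrt b)^2\ge2c .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
For every $X\in\R^{M\times N}$, Algorithm~\ref{alg} returns a matrix $Y\in\cM_{k',s'}$ with
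\[
\|X-Y\|_F^2\le\frac{2}{1+\sqrt{1-\frac{ks}{k's'}}}\;d_{k,s}(X)^2 .
\]
\end{theorem}

\begin{proof}
In both branches $F\in\cZ_{s'}$. We show that any feasible point of the respective program, with objective value $\omega$, yields
\begin{equation}\label{eq:goal}
\max_{W'\in\cW_{k'}}\tr(X^\top FXW')\ge c\,\omega-(c-1)\|X\|_F^2 .
\end{equation}
Lemma~\ref{lem:round} then gives
\begin{equation}\label{eq:cert}
\|X-Y\|_F^2\le c\,(\|X\|_F^2-\omega),
\end{equation}
and the theorem follows because the optimal $\omega$ is at least $e_{k,s}(X)$.

\emph{The case $\rho<\sigma$.} Let $W'=\min(I,\rho W)\in\cW_{k'}$. We claim that for every $i$,
\[
c\,x_i^\top W_ix_i-(c-1)\|x_i\|^2\le F_{ii}\,x_i^\top W'x_i .
\]
This is trivial if $x_i^\top W_ix_i=0$. If $F_{ii}=1$, it follows from $cW_i-(c-1)I\preceq W_i\preceq W\preceq W'$. Otherwise $F_{ii}=\sigma\tr W_i$, and we set $y=W_ix_i/(x_i^\top W_ix_i)^{1/2}$. Then $yy^\top\preceq W_i\preceq W$, so $\sigma\|y\|^2\le F_{ii}$. Moreover $(x_i^\top y)^2=x_i^\top W_ix_i$. Lemma~\ref{lem:key} with $Q=W$, $a=\rho$ and $b=\sigma$ proves the claim. Summing over $i$ gives~\eqref{eq:goal}.

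\emph{The case $\rho\ge\sigma$.} If $Z_{ii}=0$, then the $i$-th row and column of $P$ vanish. Deleting such indices leaves $\omega$ and $X^\top FX$ unchanged and does not increase $\|X\|_F$. We may therefore assume that $F$ is invertible. Let
\[
B=F^{-1/2}\bigl(cP-(c-1)I\bigr)F^{-1/2},
\]
and let $B_+$ be its positive part. From $cP-(c-1)I\preceq P\preceq Z\preceq F$ we get $0\preceq B_+\preceq I$.

We next bound the trace of $B_+$. Choose an orthonormal basis $g_1,\dots,g_r$ of the range of $B_+$ which diagonalizes the quadratic form of $F^{-1/2}PF^{-1/2}$ on that subspace. The vectors $v_j=F^{-1/2}g_j$ satisfy $v_j^\top Fv_j=1$, and $v_i^\top Pv_j=0$ for $i\ne j$. Also $v_j^\top Pv_j>0$, since $g_j^\top Bg_j>0$. Put
\[
y_j=\frac{Pv_j}{(v_j^\top Pv_j)^{1/2}} .
\]
These vectors are the images of an orthonormal system under $P^{1/2}$, and hence $\sum_jy_jy_j^\top\preceq P\preceq Z$. Lemma~\ref{lem:key} with $Q=Z$, $a=\sigma$ and $b=\rho$ gives
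\[
g_j^\top Bg_j=c\,(v_j^\top y_j)^2-(c-1)\|v_j\|^2\le\rho\|y_j\|^2\,v_j^\top Fv_j=\rho\|y_j\|^2 .
\]
Summing over $j$, we obtain $\tr B_+\le\rho\tr P\le k'$.

The left-hand side of~\eqref{eq:goal} is the sum of the $k'$ largest eigenvalues of $X^\top FX$. This matrix has the same nonzero eigenvalues as $\Gamma=F^{1/2}XX^\top F^{1/2}$. By Ky Fan's principle the sum is therefore at least
\[
\tr(B_+\Gamma)\ge\tr(B\Gamma)=c\tr(X^\top PX)-(c-1)\|X\|_F^2 ,
\]
as required.
\end{proof}

Table~\ref{tab} compares the guarantees for some values of $\rho$ and $\sigma$.

\begin{table}[ht]
\centering
\begin{tabular}{l|cccccc}
\toprule
$(\rho,\sigma)$ & $(1,1)$ & $(1.1,1)$ & $(2,1)$ & $(2,2)$ & $(4,4)$ & $(10,10)$\\
\midrule
Proposition~\ref{prop:succ} & $2$ & $1.909$ & $1.5$ & $1.5$ & $1.25$ & $1.1$\\
Theorem~\ref{thm:main} & $2$ & $1.537$ & $1.172$ & $1.072$ & $1.016$ & $1.003$\\
\bottomrule
\end{tabular}
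\caption{Squared quasi-optimality constants, rounded.}\label{tab}
\end{table}

\begin{remark}
For rational $X$, the constant $\sqrt{c(\theta)}+\varepsilon$ is reached in time polynomial in the input length $\ell$ and in $\log(1/\varepsilon)$. Indeed, if $X\in\cM_{k,s}$, one returns $X$. Otherwise $d_{k,s}(X)$ is bounded below by a nonzero row norm or singular value of $X$, and hence by $2^{-\operatorname{poly}(\ell)}$. Since~\eqref{eq:cert} holds at every feasible point, it suffices to solve the semidefinite program and the eigenvalue problems with additive error $\varepsilon2^{-\operatorname{poly}(\ell)}$ in their objectives. This takes polynomial time, as both feasible sets are bounded and contain explicit balls of inverse polynomial radius.
\end{remark}

\section{Lower bounds}\label{sec:lower}

We represent a graph on $n$ vertices, possibly with edge weights, by its adjacency matrix $A$, scaled so that the entries sum to one. For $\mu n\in\mathbb N$, let
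\[
\Delta_A(\mu)=\max_{|U|=\mu n}\one_U^\top A\one_U
\]
be the largest fraction of edges contained in a set of $\mu n$ vertices. Below, $\mu$ is a constant and we may assume $\mu n\ge2$. In this notation, the hypothesis of Raghavendra and Steurer~\cite{RS} reads as follows.

\medskip
\noindent\textbf{Small-Set Expansion Hypothesis.} \emph{For every $\eta>0$ there is $\mu\in(0,1/2]$ such that it is NP-hard to distinguish regular graphs with $\Delta_A(\mu)\ge(1-\eta)\mu$ from regular graphs with $\Delta_A(\mu)\le\eta\mu$.}
\medskip

We also use the following consequence, due to Ghoshal and Lee.

\begin{theorem}[{\cite[Thm.~1.3 with $r=2$]{GL}}]\label{thm:GL}
Assume SSEH. There are absolute constants $0<a_1\le1\le a_2$ such that for every fixed $\mu<1/4$ it is NP-hard to distinguish graphs with $\Delta_A(\mu)\ge a_1\mu/\log(1/\mu)$ from graphs with $\Delta_A(\mu)\le a_2\mu^2$.
\end{theorem}

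\subsection{From graphs to matrices}

If the row space of the approximation had to be a coordinate subspace, then computing $e_{k,s}$ would be a densest bipartite subgraph problem. We construct matrices for which other subspaces give almost no advantage.

Fix $L\in\mathbb N$ and put $N=nL$. Let $\Xi$ be a list of vectors in $\{\pm1\}^N$ such that any four coordinates of a uniformly chosen $\xi\in\Xi$ are independent uniform signs. Such a list can be constructed in time polynomial in $N$~\cite{ABI}. Let $M=n|\Xi|$, and define $X\in\R^{M\times N}$ by
\begin{equation}\label{eq:X}
X_{(v,\xi),(u,\ell)}=\xi_{(u,\ell)}\sqrt{\frac{A_{vu}}{L|\Xi|}},\qquad 1\le u,v\le n,\quad\xi\in\Xi,\quad1\le\ell\le L .
\end{equation}
Then $\|X\|_F=1$. If the graph is regular, then $X^\top X=I/N$ and all rows have squared norm $1/M$. We compare $e_{k,s}(X)$ with
\[
\Lambda_A(\alpha,\beta)=\max\{f^\top Ag\colon f,g\in[0,1]^n,\ \one^\top f\le\alpha n,\ \one^\top g\le\beta n\}.
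\]

\begin{lemma}\label{lem:transfer}
The following estimates hold, where $X$ is given by~\eqref{eq:X}.
\begin{enumerate}
\item[(i)] $e_{\mu N,\mu M}(X)\ge\Delta_A(\mu)$ whenever $\mu n\in\{1,\dots,n\}$.
\item[(ii)] $e_{k,s}(X)\le\Lambda_A(s/M,k/N)+\sqrt{2/L}$ for all $k$ and $s$.
\item[(iii)] $\Lambda_A(\sigma\mu,\rho\mu)\le6\rho\sigma\,\Delta_A(\mu)$ whenever $\mu n\in\{2,\dots,n\}$ and $\rho,\sigma\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Given $U$ with $|U|=\mu n$, keep the entries of $X$ with $u,v\in U$ and set the others to zero. The result lies in $\cM_{\mu N,\mu M}$ and has squared error $1-\one_U^\top A\one_U$.

(ii) Let $|S|=s$ and $W\in\cW_k$. For each vertex $v$, write
\[
\frac1{|\Xi|}\sum_{\xi\colon(v,\xi)\in S}\xi\xi^\top=f_vI+E_v,
\]
where $f_v$ is the fraction of $\xi\in\Xi$ with $(v,\xi)\in S$, and $E_v$ has zero diagonal. The functions $\xi\mapsto\xi_i\xi_j$, $i<j$, are orthonormal with respect to the uniform measure on $\Xi$. The off-diagonal entries of $E_v$ are their inner products with an indicator function of mean $f_v$. Bessel's inequality therefore gives $\|E_v\|_F^2\le2f_v\le2$.

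Let $R_v$ be the diagonal matrix with entry $\sqrt{A_{vu}/L}$ at position $(u,\ell)$. Then $X_S^\top X_S=\sum_vR_v(f_vI+E_v)R_v$. With $g_u=\frac1L\sum_\ell W_{(u,\ell),(u,\ell)}$, this yields
\[
\tr(X_S^\top X_SW)=f^\top Ag+\sum_v\tr(E_vR_vWR_v).
\]
The first term is at most $\Lambda_A(s/M,k/N)$. For the second, let $h_v=\sum_uA_{vu}$. We have $\|R_v\|_F^2=h_v$, while the spectral norm satisfies $\|R_v\|^2\le h_v/L$. Hence $\|R_vWR_v\|_F\le h_v/\sqrt L$. Since $\sum_vh_v=1$, the second term is at most $\sqrt{2/L}$. Maximizing over $W$ and $S$ proves (ii).

(iii) By scaling $f$ and $g$, it suffices to treat $\rho=\sigma=1$. By bilinearity, the maximum is then attained at indicator vectors of two sets of size $m=\mu n$. Their union $U$ has at most $2m$ elements, and $\Lambda_A(\mu,\mu)\le\one_U^\top A\one_U$. A random $m$-element subset of $U$ contains any two given elements with probability at least $\frac{m(m-1)}{2m(2m-1)}\ge\frac16$. Thus $\one_U^\top A\one_U\le6\Delta_A(\mu)$.
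\end{proof}

\begin{remark}
The case $n=1$ shows that no rounding of the two programs can improve the factor in~\eqref{eq:cert}. Let $k=pN$ and $s=pM$ with $0<p<1$. Both programs have feasible points of value $p$, namely $Z=pI$, $P=pNXX^\top$ and $W=pI$, $W_i=pMx_ix_i^\top$. On the other hand, (ii) gives $d_{k',s'}(X)^2\ge1-p^2/\theta-\sqrt{2/L}$. The quotient $(1-p^2/\theta)/(1-p)$ tends to $c(\theta)$ as $p\to1-\sqrt{1-\theta}$.
\end{remark}

\subsection{Optimality of the constants}

The idea behind the factor $\sqrt2$ is as follows. Suppose that a small fraction $\mu$ of the rows and the same fraction of the dimensions must be removed from the matrix~\eqref{eq:X} of a regular graph. Each removal alone costs $\mu$. If the graph has a non-expanding set, the two removals can be made to coincide almost entirely. Otherwise their costs add up. The same mechanism underlies the factor-two hardness of Gandhi and Kortsarz~\cite{GK} for choosing vertices that touch few edges.

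In the following statements, $k$ and $s$ are part of the input.

\begin{theorem}\label{thm:hard}
Assume SSEH.
\begin{enumerate}
\item[(i)] For every $C<\sqrt2$ it is NP-hard to compute a map satisfying~\eqref{eq:qo} with $k'=k$ and $s'=s$. This remains true for $k'=\lfloor(1+\gamma)k\rfloor$ and $s'=\lfloor(1+\gamma)s\rfloor$, with some $\gamma=\gamma(C)>0$.
\item[(ii)] There is an absolute constant $c_0>0$ such that for all fixed $\rho,\sigma\ge1$ and $\theta=1/(\rho\sigma)$, it is NP-hard to compute a map satisfying~\eqref{eq:qo} with $k'=\lfloor\rho k\rfloor$, $s'=\lfloor\sigma s\rfloor$ and
\[
C^2=1+\frac{c_0\,\theta}{\log^2(2/\theta)}.
\]
\end{enumerate}
\end{theorem}

For comparison, \eqref{eq:quad} shows that Algorithm~\ref{alg} achieves $C^2\le1+\theta$.

\begin{proof}
In each part we bound $d_{k,s}(X)$ from above for graphs with large $\Delta_A(\mu)$, and $d_{k',s'}(X)$ from below for graphs with small $\Delta_A(\mu)$. If the second bound exceeds $C$ times the first, the error of a map satisfying~\eqref{eq:qo} distinguishes the two cases. Both distances are $1$-Lipschitz in $X$, and the bounds do not depend on $n$. The gap therefore survives rounding the entries of $X$ to $O(\log n)$ bits.

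(i) Let $\eta>0$ be small, take $\mu$ from SSEH, and choose $L$ with $\sqrt{2/L}\le\eta\mu$. Put $k=(1-\mu)N$, $s=(1-\mu)M$ and $\gamma=\eta\mu$. For a regular graph,
\begin{equation}\label{eq:compl}
(\one-f)^\top A(\one-g)=1-\frac{\one^\top f}n-\frac{\one^\top g}n+f^\top Ag .
\end{equation}
If $\Delta_A(\mu)\ge(1-\eta)\mu$, then Lemma~\ref{lem:transfer}(i) and~\eqref{eq:compl} give
\[
d_{k,s}(X)^2\le1-\Delta_A(1-\mu)=2\mu-\Delta_A(\mu)\le(1+\eta)\mu .
\]
Now let $\Delta_A(\mu)\le\eta\mu$, and put $\nu=(1-\eta)\mu$. Both $k'/N$ and $s'/M$ are at most $1-\nu$. Since $A$ is nonnegative, the size constraints in $\Lambda_A$ may be taken with equality. Hence~\eqref{eq:compl} and Lemma~\ref{lem:transfer}(iii) give
\[
\Lambda_A(1-\nu,1-\nu)=1-2\nu+\Lambda_A(\nu,\nu)\le1-2\nu+6\eta\mu .
\]
By Lemma~\ref{lem:transfer}(ii), $d_{k',s'}(X)^2\ge2\nu-7\eta\mu=(2-9\eta)\mu$. It remains to choose $\eta$ such that $2-9\eta>C^2(1+\eta)$.

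(ii) Let $q\ge5$ be the smallest integer with $q/\log q\ge24a_2/(a_1\theta)$. Then $q=O(\theta^{-1}\log(2/\theta))$. We apply Theorem~\ref{thm:GL} with $\mu=1/q$ and put $\delta=a_1/(q\log q)$, so that $6a_2\mu^2/\theta\le\delta/4$. Choose $L$ with $\sqrt{2/L}\le\delta/4$, and let $k=\mu N$ and $s=\mu M$. Since $\mu\le\theta$, we have $k'\le N$ and $s'\le M$.

If $\Delta_A(\mu)\ge\delta$, then $d_{k,s}(X)^2\le1-\delta$ by Lemma~\ref{lem:transfer}(i). If $\Delta_A(\mu)\le a_2\mu^2$, then parts (ii) and (iii) of the lemma give
\[
d_{k',s'}(X)^2\ge1-6a_2\mu^2/\theta-\delta/4\ge1-\delta/2>(1+\delta/2)(1-\delta).
\]
Thus $C^2=1+\delta/2$ is NP-hard to attain, and $\delta$ is at least an absolute constant times $\theta/\log^2(2/\theta)$.
\end{proof}

\begin{remark}\label{rem:scope}
Repeating the list $\Xi$ increases $s$ without changing $k$, and appending zero rows or columns changes no distance. The theorem therefore persists in the regime $s\ge k^r$ and $M,N\ge s^r$, for any fixed $r$. It is essential, however, that $k$ is unbounded. For fixed $k$ and $K=\lceil k/\varepsilon\rceil$, an optimal row support for the rank-$K$ matrix $\bT_K(X)$ can be found in polynomial time~\cite{DP}. By the argument for the second estimate in Proposition~\ref{prop:succ}, this support gives $C^2=1+\varepsilon$ for $X$.
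\end{remark}

A weaker form of Theorem~\ref{thm:hard}(i) needs no hypothesis.

\begin{proposition}
There is an absolute constant $C>1$ for which it is NP-hard to compute a map satisfying~\eqref{eq:qo} with $k'=k$ and $s'=s$.
\end{proposition}

\begin{proof}
Maximum independent set is APX-hard in cubic graphs~\cite{AK}. Thus, for some $\varepsilon_0>0$, it is NP-hard to decide whether a cubic graph on $n$ vertices has independence number at least $r$ or at most $(1-\varepsilon_0)r$. We may assume $n/4\le r\le n$. Let $B\in\R^{n\times m}$ be the vertex-edge incidence matrix, and put
\[
X=\begin{pmatrix}3I_m&0\\B&I_n\end{pmatrix},\qquad k=m,\qquad s=m+r .
\]
The squared error for a support $S$ of size $s$ is $\|X-X_S\|_F^2$ plus the sum of the $r$ smallest eigenvalues of the Gram matrix of the rows in $S$. These eigenvalues lie in $[0,1]$, because $X$ is within spectral distance one of a rank-$m$ matrix. By interlacing, exchanging one row of $S$ changes their sum by at most one. The upper rows have squared norm $9$ and the lower rows have squared norm $4$. Hence an optimal $S$ consists of all upper rows and a set $U$ of $r$ vertices.

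The Gram matrix of the rows of $B$ indexed by $U$ is $3I+A_U$, where $A_U$ is the $0/1$ adjacency matrix of the induced subgraph. Its eigenvalues $\lambda_1,\dots,\lambda_r$ lie in $[0,6]$ and have mean $3$. An SVD of these rows of $B$ splits the Gram matrix for $S$ into $9I_{m-r}$ and $r$ blocks of size two, with determinant $9$ and trace $10+\lambda_j$. The squared error is therefore
\[
4(n-r)+\sum_{j=1}^r\psi(\lambda_j),\qquad\psi(\lambda)=\tfrac12\Bigl(10+\lambda-\sqrt{(10+\lambda)^2-36}\Bigr).
\]
For an independent set this equals $E=4(n-r)+r\psi(3)\le13r$. If the independence number is at most $(1-\varepsilon_0)r$, then every $U$ spans at least $\varepsilon_0r$ edges. Since $\psi''\ge1/200$ on $[0,6]$, the squared error is then at least $E+\|A_U\|_F^2/400\ge(1+\varepsilon_0/2600)E$.
\end{proof}

\subsection{The bisparse case}

Finally, let $\mathcal B_{k,s}$ be the set of symmetric $M\times M$ matrices of rank at most $k$ with at most $s$ nonzero rows. For symmetric $G$, the map
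\[
G\mapsto\bT_k(D_SGD_S),\qquad S\text{ indexing the $s$ largest rows of }G,
\]
was shown to be quasi-optimal for $\mathcal B_{k,s}$ in~\cite[Props.~7 and~12]{FGJR}. Here $\bT_k$ truncates an eigendecomposition. It is pointed out in~\cite{EKPU} that the proof of the constant $\sqrt2$ does not extend to this setting. Under SSEH the constant itself does not extend either, whichever polynomial-time map is used.

\begin{theorem}
On symmetric matrices, the above map is quasi-optimal for $\mathcal B_{k,s}$ with constant $\sqrt3$. Assuming SSEH, it is NP-hard to compute a quasi-optimal map into $\mathcal B_{k,s}$ with any fixed constant $C<\sqrt3$.
\end{theorem}

\begin{proof}
Let $Y_*\in\mathcal B_{k,s}$ be closest to $G$, at distance $d$, and write $D=D_S$. By symmetry, $\|G-DGD\|_F^2\le2\|G-DG\|_F^2\le2d^2$. Moreover $\|DGD-\bT_k(DGD)\|_F\le\|D(G-Y_*)D\|_F\le d$. These two residuals have disjoint supports, which proves the first claim.

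For the second claim, take $\eta$, $\mu$, $L$, $X$, $k$ and $s$ as in the proof of Theorem~\ref{thm:hard}(i). Let $G=NXX^\top$, an orthogonal projector of rank $N$, and put $r=\mu N=N-k$. Consider any support $S$ of size $s$, with complement $\bar S$. The eigenvalues $\kappa_1\ge\dots\ge\kappa_N$ of $NX_{\bar S}^\top X_{\bar S}$ lie in $[0,1]$ and sum to $r$. The matrix $D_SGD_S$ has the same nonzero eigenvalues as $NX_S^\top X_S=I-NX_{\bar S}^\top X_{\bar S}$. The least squared error with support $S$ is therefore
\[
N-\sum_{j>r}(1-\kappa_j)^2=r+\sum_{j>r}\kappa_j(2-\kappa_j).
\]
Let $\omega=(\kappa_1+\dots+\kappa_r)/r$. The $\kappa_j$ with $j>r$ are at most $\omega$ and sum to $(1-\omega)r$. Hence the squared error lies between $(3-3\omega)r$ and $(3-2\omega)r$.

The maximum of $\omega$ over all supports is $e_{\mu N,\mu M}(X)/\mu$. By Lemma~\ref{lem:transfer}, it is at least $1-\eta$ if $\Delta_A(\mu)\ge(1-\eta)\mu$, and at most $7\eta$ if $\Delta_A(\mu)\le\eta\mu$. The squared distance from $G$ to $\mathcal B_{k,s}$ is accordingly at most $(1+2\eta)r$ or at least $(3-21\eta)r$. For small $\eta$ the ratio exceeds $C^2$, and we conclude as in Theorem~\ref{thm:hard}.
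\end{proof}

\end{document}
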